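# Sharp bounds between maximality and E-admissibility in multi-label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a credal set, skeptical multi-label ranking returns either the E-admissible rankings or the larger set of maximal rankings. We determine how far apart these answers can be. Let the credal set be the convex hull of $k$ distributions, with arbitrary label dependence, and let its marginal intervals have width at most $\varepsilon$. Under the rank loss, every maximal ranking is within $O(\varepsilon k^{3/2})$ misordered pairs of the optimum for some distribution in the set, however many labels there are. More generally, for every loss that weights relevant labels by their position, we give a formula for the worst case that is exact up to absolute constants. A ranking that exceeds the bound can be replaced by a dominating one in polynomial time. For the rank loss, testing dominance with a sufficiently small constant fraction of this margin is NP-hard. The main tool is a sharp version of Spencer's discrepancy theorem for arbitrary permutohedra.

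## 1. Introduction

A multi-label learner often reports an ordering of the labels, with those it considers most likely to be relevant at the top. The ordering may be scored by the rank loss [1], by the number of relevant labels in the first few positions, or by the discounted cumulative gain (DCG) [2]. With a single distribution over the label vectors, sorting the marginal probabilities is optimal in all these cases.

When the learner has only a convex set of distributions, or *credal set*, two rules are in common use [3, 4, 5]. E-admissibility keeps the rankings that are optimal for some member of the set. Maximality keeps those that no other ranking beats under every member. The rules agree when randomized decisions are allowed, but can differ otherwise [4, 6].

Destercke [7] gave outer approximations of skeptical multi-label predictions, and Carranza Alarcón and Destercke [8] gave exact procedures for the Hamming loss. Carranza Alarcón and Nguyen [9] studied the rank loss. They showed that comparing two rankings is a linear problem in the marginals, and that the two rules agree for independent labels with interval marginals. For other credal sets, they proposed a procedure for maximality that needs a superexponential number of comparisons.

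This leaves two questions when labels are dependent. How poor can a ranking be and still be maximal? How accurately can maximality be tested in polynomial time? We answer them in terms of the number $k$ of distributions that generate the credal set. This number is small for credal sets built from an ensemble of classifiers [10].

Our main result, Theorem 1, settles the first question up to absolute constants, for all position weights and all numbers of labels and distributions. With many labels, the worst case has order $k^{3/2}$ for the rank loss, $\sqrt{k}/\log^2 k$ for DCG, and $\log\log k$ for the weights $1/j$. The upper bound comes with a polynomial-time algorithm (Theorem 2). For the rank loss its accuracy has the best possible order unless P = NP (Theorem 3).

Several ingredients come from earlier work.

- Passing to a face of low dimension is the idea behind the Shapley–Folkman lemma [11], and is standard in multi-objective optimization [12]. Alone, it gives $O(k^2)$ for the rank loss.
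- Our rounding belongs to the partial colouring method of Spencer [13], made constructive in [14, 15]. The use of exponential potentials and a trace bound follows Levy, Ramadas and Rothvoss [16]. Bansal and Nagarajan [17] treated matroid constraints, which cover weights with two distinct values.
- The lower bound uses a theorem on random polytopes [18]. The hardness proof uses the Hadamard amplification of Charikar, Newman and Nikolov [19].

There are two new steps. The first is a walk in the permutohedron that settles the heaviest positions first, so that errors from different scales of weights do not add up. The second is a ray that stays far from every vertex of the permutohedron, from which we build rankings that are maximal and yet far from optimal.

Section 2 fixes the setting and Section 3 states the results. All proofs are in Appendix A.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. For a vector $z$ and a set $S$ of indices, $z_S$ agrees with $z$ on $S$ and is zero elsewhere.

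### 2.1. Multi-label ranking

There are $m\ge3$ labels $\lambda_1,\dots,\lambda_m$, and $\boldsymbol y\in\{0,1\}^m$ records which are relevant. A ranking is a permutation $\sigma$, where $\sigma^{-1}(i)$ is the position of $\lambda_i$. Fix weights $w_1\ge\dots\ge w_m$ and put $w_\sigma=(w_{\sigma^{-1}(i)})_{i\in[m]}$. A *positional loss* has the form

$$\ell_w(\sigma,\boldsymbol y)=\kappa(\boldsymbol y)-\langle \boldsymbol y,w_\sigma\rangle ,$$

where $\kappa$ is any function. The rank loss counts the pairs in which an irrelevant label precedes a relevant one. It is the case $w_j=-j$ and $\kappa(\boldsymbol y)=-\binom{1+\sum_i y_i}{2}$.

If a distribution $P$ has marginals $p_i=P(Y_i=1)$, then

$$\mathbb E_P[\ell_w(\sigma,\cdot)-\ell_w(\pi,\cdot)]=\langle p,w_\pi-w_\sigma\rangle. \tag{1}$$

Randomized rankings correspond to points of the *permutohedron* $\Pi(w)$, the convex hull of the vectors $w_\sigma$.

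We call $j\in[m-1]$ the *cut* between positions $j$ and $j+1$. By Rado's theorem [20], $x\in\Pi(w)$ if and only if $x$ and $w$ have the same sum and, for each cut $j$, the $j$ largest coordinates of $x$ sum to at most $w_1+\dots+w_j$. The cut is *open* at $x$ if this inequality is strict, and *closed* otherwise.

The *blocks* of a set $J$ of cuts are the maximal intervals of positions whose inner cuts all belong to $J$. At most $2|J|$ positions lie in non-singleton blocks. Let $F_J$ be the convex hull of the vectors obtained by permuting $w$ within blocks. Rado's theorem, applied to each block, gives the following fact.

> **(F)** Let $J$ be the set of open cuts at $x$, and number the labels so that $x$ is nonincreasing. Then $x$ lies in the relative interior of $F_J$. The directions of $F_J$ are the vectors with zero sum on each block, a space of dimension $|J|$. Cuts closed at $x$ are closed throughout $F_J$, and a further cut is closed at each point of its relative boundary.

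### 2.2. Skeptical inferences with sets of distributions

Fix a query instance. Its credal set $\mathcal P$ is the convex hull of $k\ge2$ distributions on $\{0,1\}^m$, not necessarily distinct, with marginal vectors $p^1,\dots,p^k$. Its *imprecision* is

$$\varepsilon=\max_i\big(\overline P(Y_i=1)-\underline P(Y_i=1)\big)=\max_{l,l'}\|p^l-p^{l'}\|_\infty\le1 .$$

**Definition 1.** A ranking $\pi$ *dominates* $\sigma$ if the *margin* $\min_{P\in\mathcal P}\mathbb E_P[\ell_w(\sigma,\cdot)-\ell_w(\pi,\cdot)]$ is positive. A ranking is *maximal* if no ranking dominates it.

**Definition 2.** The *regret* of $\sigma$ under $P$ is $\mathbb E_P\ell_w(\sigma,\cdot)-\min_\pi\mathbb E_P\ell_w(\pi,\cdot)$. Its minimum over $P\in\mathcal P$ is denoted $\operatorname{gap}(\sigma)$. A ranking is *E-admissible* if its gap is zero.

The gap thus judges a ranking under the distribution most favourable to it. It can be computed by linear programming.

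**Lemma 1.** $\displaystyle \operatorname{gap}(\sigma)=\max_{x\in\Pi(w)}\min_{l\in[k]}\langle p^l,x-w_\sigma\rangle$.

**Example 1.** Take the rank loss, $p^1=(0.5,0.9,0.5)$, $p^2=(0.5,0.1,0.9)$, and the ranking $\sigma=123$. The differences (1), in units of $0.4$, are as follows.

| $\pi$ | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|
| under $p^1$ | −1 | 1 | 1 | −1 | 0 |
| under $p^2$ | 2 | −1 | 0 | 3 | 2 |

No column has two positive entries, so $\sigma$ is maximal. Choosing 231 with probability $2/3$ and 321 otherwise gains $2/3$ of a unit under both distributions. Hence $\sigma$ is not E-admissible.

## 3. Skeptical inference for positional losses

Let $\Gamma_w(k)$ be the least number such that

$$\operatorname{gap}(\sigma)\le \varepsilon\,\Gamma_w(k)$$

for every credal set generated by $k$ distributions and every maximal ranking $\sigma$. Our aim is to determine $\Gamma_w(k)$.

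### 3.1. General case

For $s\ge1$ we use the norm

$$\|z\|_{(s)}=\max\{\langle a,z\rangle:\ \|a\|_\infty\le1,\ \|a\|_2\le\sqrt s\},$$

familiar from the theory of Rademacher sums [21]. It is invariant under permutations, and nondecreasing in $s$ and in each $|z_i|$. It satisfies

$$\|z\|_2\le\|z\|_{(s)}\le\min\{\|z\|_1,\sqrt s\|z\|_2\},\qquad \|z\|_{(4s)}\le2\|z\|_{(s)}. \tag{2}$$

It equals $\|z\|_1$ when $z$ has at most $s$ nonzero entries.

For a set $J$ of cuts, let $w^J$ be obtained from $w$ by subtracting from each entry the mean of its block. Define

$$\Phi_w(k)=\max_{J\subseteq[m-1],\ 1\le|J|<k}\ \big\|w^J\big\|_{(\log(2k/|J|))}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $m\ge3$, all $k\ge2$ and all weights $w_1\ge\dots\ge w_m$,*

$$c\,\Phi_w(k)\le\Gamma_w(k)\le C\,\Phi_w(k).$$

No regularity of the weights is assumed. We have not tried to optimize the constants. For the usual losses the formula gives the following orders.

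**Corollary 1.** *Up to absolute constant factors, $\Gamma_w(k)$ is as follows.*

| Loss | $w_j$ | Range | $\Gamma_w(k)$ |
|---|---|---|---|
| Rank loss | $-j$ | $k\le m$ | $k^{3/2}$ |
| Rank loss | $-j$ | $k\ge m$ | $m^{3/2}\sqrt{\min\{m,\log(2k/m)\}}$ |
| Hits in the top $d$ | $\mathbb 1_{j\le d}$ | $2d\le m$ | $\sqrt{n\min\{n,\log(2k/n)\}}$, where $n=\min\{k,d\}$ |
| DCG | $1/\log(1+j)$ | $k\le m$ | $\sqrt k/\log^2k$ |
| Harmonic discount | $1/j$ | $k\le m$ | $\log\log(4k)$ |

The rank loss itself can be of order $m^2$. A maximal ranking can have a gap of that order only if the credal set has exponentially many extreme points. For an ensemble of fixed size, the gap stays bounded as labels are added.

### 3.2. Inference by rounding a randomized ranking

By Lemma 1, a ranking with a large gap is beaten by a randomized ranking with a large margin. The next theorem removes the randomization.

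**Theorem 2.** *Let $p^1,\dots,p^k\in\mathbb R^m$ satisfy $\|p^l-p^{l'}\|_\infty\le\varepsilon$ for all $l,l'$, and let $x\in\Pi(w)$. There is a ranking $\pi$ with*

$$\langle p^l,w_\pi\rangle\ge\langle p^l,x\rangle-C\varepsilon\,\Phi_w(k)\qquad\text{for all } l\in[k],$$

*where $C$ is an absolute constant. For rational data, $\pi$ can be found in deterministic polynomial time.*

**Corollary 2.** *The following can be found in polynomial time.*

1. *Given $\sigma$, either a ranking that dominates $\sigma$, or a mixture $P\in\mathcal P$ under which $\sigma$ has regret at most $C\varepsilon\Phi_w(k)$.*
2. *A ranking whose largest regret over $\mathcal P$ exceeds that of the best randomized ranking by at most $C\varepsilon\Phi_w(k)$.*

The total completion time of jobs on one machine is also linear in their positions. With $k$ scenarios for the processing times, the second part therefore gives an additive error $O(\varepsilon k^{3/2})$ that does not depend on the number of jobs. Multiplicative guarantees for scheduling under scenarios are studied in [22].

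Theorem 2 rests on the following balancing result. Put $K=2k$. Let $z$ be indexed by at most $K$ positions, divided into blocks, and suppose that $z$ is nonincreasing on each block. The permutations of $z$ within blocks are the vertices of a polytope $F(z)$.

Put $N_r=\lfloor K\,2^{1-2^r}\rfloor$, and let $\rho$ be the last index with $N_\rho\ge1$. List the positions by decreasing $|z_j|$, breaking ties so that each position is an end of the part of its block not yet listed. Let $S_r$ consist of the first $N_r$ positions in the list, or all of them if there are fewer. Then $S_0$ contains every position, and each $S_r$ meets a block in an initial and a final segment. Define

$$\Lambda(z)=\max_{0\le r\le\rho}2^{r/2}\|z_{S_r}\|_2 .$$

**Proposition 1.** *For any $a^1,\dots,a^k$ with $\|a^l\|_\infty\le1$ and any $x^0\in F(z)$, some vertex $v$ of $F(z)$ satisfies $|\langle a^l,v-x^0\rangle|\le1560\,\Lambda(z)$ for all $l$.*

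When every block is $(1,-1)$, this is Spencer's theorem. For general weights, what matters is that $\Lambda$ is a maximum over the scales $r$. A sum over scales could exceed it by a factor of order $\log\log k$.

The quantity $\Lambda$ overcharges a few very large entries, so we clip them.

**Lemma 2.** *Let $1\le|J|<k$, and let $z$ be the restriction of $w^J$ to its non-singleton blocks. Put $Z=\max_{0\le r\le\rho}\|z_{S_r}\|_{(2^r)}$, and obtain $\tilde z$ by clipping each entry of $z$ to $[-2^{-\rho}Z,\,2^{-\rho}Z]$. Then*

$$Z\le3\Phi_w(k),\qquad \Lambda(\tilde z)\le Z,\qquad \|z-\tilde z\|_1\le8Z .$$

### 3.3. Credal sets with a large gap

For the lower bound we need a ranking that no permutation dominates, although a randomized ranking beats it by a large margin. It is enough to work inside one polytope $F_J$.

**Lemma 3.** *Let $J$ have $g$ blocks, let $w_\sigma$ be a vertex of $F_J$, and let $q^1,\dots,q^k\in[-3,3]^m$. There is a credal set with marginal vectors $p^1,\dots,p^k$ and imprecision at most $6/(7g)$ such that*

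$$\langle p^l,x-w_\sigma\rangle=\frac{\langle q^l,x-w_\sigma\rangle}{7g}\qquad(x\in F_J,\ l\in[k]).$$

*If $\min_l\langle q^l,v-w_\sigma\rangle\le0$ for every vertex $v$ of $F_J$, then $\sigma$ is maximal, and*

$$\Gamma_w(k)\ge\tfrac16\max_{x\in F_J}\min_l\langle q^l,x-w_\sigma\rangle .$$

The next lemma finds a wide cone, with its apex at a vertex, whose interior contains no vertex.

**Lemma 4.** *Let $z$ have zero sum on each block, put $Z=\|z\|_{(s)}$, and suppose that $0<16\|z\|_\infty\le Z$. There are a vertex $v_0$ and a point $x$ of $F(z)$ such that*

$$\|v-v_0-t(x-v_0)\|_{(s)}\ge tZ/64$$

*for every vertex $v$ and every real $t$.*

To describe such a cone with only $k$ inequalities, we first reduce the dimension by a constant factor.

**Lemma 5.** *If $|J|\ge8$ and $s\ge1$, some $J'\subseteq J$ has $|J'|\le\frac34|J|$ and $\|w^{J'}\|_{(s)}\ge\frac19\|w^J\|_{(s)}$.*

### 3.4. The case of the rank loss

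For the rank loss, $\Phi_w(k)=O(k^{3/2})$ for every $m$. Corollary 2 therefore finds a dominating ranking whenever some ranking dominates with margin at least $C'k^{3/2}$, for an absolute constant $C'$. This order is optimal.

**Theorem 3.** *There is a constant $c'>0$ for which the following problem is NP-hard under the rank loss. Given $p^1,\dots,p^k$ and $\sigma$, distinguish the case where $\sigma$ is maximal from the case where it is dominated with margin at least $c'k^{3/2}$. This holds even when $m=\Theta(k)$.*

## Appendix A. Supplemental material

### Proof of Lemma 1

By (1), the gap is the minimum of $\max_{x\in\Pi(w)}\langle p,x-w_\sigma\rangle$ over the mixtures $p$ of $p^1,\dots,p^k$. Apply the minimax theorem. Writing $x=Xw$ with $X$ doubly stochastic gives a linear program of polynomial size, whose dual supplies an optimal mixture. ∎

### Proof of Proposition 1

At a point $x\in F(z)$, match the labels of each block to its positions by sorting $x$. The closed cuts divide the blocks into *cells*. A position is *settled* if it forms a cell by itself. Fact (F) applies within each block.

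If $\Lambda(z)=0$, then $F(z)$ is a point. Otherwise we construct $x\in F(z)$ such that

$$\max_l|\langle a^l,x-x^0\rangle|\le780\,\Lambda(z),\qquad \Lambda(z_U)\le\Lambda(z)/2, \tag{3}$$

where $U$ is the set of unsettled positions at $x$. We then repeat the construction from $x$, with the non-singleton cells as blocks and the same $K$. Each round removes a position, so we reach a vertex after at most $K$ rounds. The errors sum to at most $1560\,\Lambda(z)$.

To prove (3), scale so that $\Lambda(z)=1$. Let $A$ be the list of the $K$ vectors $\pm a^l$. We walk from $x^0$, keeping $\langle a,x-x^0\rangle\le780$ for all $a\in A$, and call $a$ *tight* when equality holds. The walk has stages $r=\rho,\rho-1,\dots,0$, in this order. Put $\eta=K^{-4}$, and note that $K\ge4$ and $2^\rho\le K$.

**The penalty.** Define

$$M_j(x)=2^{-j}\ln\Big(\frac1K\sum_{a\in A}e^{2^j\langle a,x-x^0\rangle}\Big),\qquad G_r=\sum_{j=0}^r2^{-j/2}M_j .$$

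Since $A$ is symmetric, $M_j\ge0$. Thus $0\le G_r\le G_{r+1}$, and $G_r(x^0)=0$.

Give $a\in A$ probability proportional to $e^{2^j\langle a,x-x^0\rangle}$. In a unit direction $y$, the second derivative of $M_j$ is $2^j$ times the variance of $\langle a,y\rangle$. The third derivative is $4^j$ times its third central moment. We draw two consequences.

- On a subspace supported on $n'$ coordinates, the Hessian of $M_j$ has trace at most $2^jn'$. Hence that of $G_r$ has trace at most $4n'2^{r/2}$.
- Since $|\langle a,y\rangle|\le\sqrt K$, the third derivative of $G_r$ is at most $8K^{3/2}\sum_{j\le r}2^{3j/2}\le16K^{5/2}2^{r/2}$ in absolute value.

**The energy.** We define a convex function $E_r$ as a sum over the blocks that meet $S_r$. Let $B$ be such a block, of length $L$. Put $h=|B\cap S_r|+1$ and $e_B=\|z_{B\cap S_r}\|_2^2$. Any $h$ entries of $z$ in $B$ have sum of squares at most $2e_B$.

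If $L<2h$, call all of $B$ a *zone*, and give it the term $\|x_B\|_2^2$. As $L\le3(h-1)$, this term is at most $3e_B$ on $F(z)$.

If $L\ge2h$, the first $h$ and the last $h$ positions of $B$ are two zones. With $\theta=\sqrt{2e_B/h}+\eta$, give them the terms

$$\max_{T\subseteq B,\,|T|=h}\ \sum_{i\in T}(\theta+x_i)_+^2,\qquad \max_{T\subseteq B,\,|T|=h}\ \sum_{i\in T}(\theta-x_i)_+^2 .$$

Both terms are convex, so they are largest at a vertex. Each is therefore at most $3(2e_B+2e_B+h\eta^2)$.

The first maximum is attained by the labels matched to the first zone. Each such label has $x_i$ at least the mean of the $L-h+1$ smallest coordinates of $x$ in $B$. By Rado's inequalities, this is at least the mean of the last $L-h+1$ entries of $z$ in $B$. There are at least $h$ such entries, so their mean is at least $-\sqrt{2e_B/h}$. Hence $\theta+x_i\ge\eta$ on the first zone. Symmetrically, $\theta-x_i\ge\eta$ on the second.

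Since $\sum_Be_B\le2^{-r}$, we have on $F(z)$

$$0\le E_r\le24\cdot2^{-r}+3K\eta^2\le25\cdot2^{-r}. \tag{4}$$

Let $y$ be a unit vector supported on the labels currently matched to zones. Keeping the maximizing sets $T$ fixed gives

$$E_r(x+\tau y)\ge E_r(x)+\tau\,g(y)+\tau^2\qquad(|\tau|\le\eta), \tag{5}$$

where $g$ is a linear form depending on $x$.

**One step of stage $r$.** Let $n$ be the number of open cuts inside zones, and $t$ the number of tight members of $A$. The stage ends when $n\le2t$.

Suppose that $n>2t$. Let $V$ consist of the vectors that vanish outside the zones, have zero sum on each intersection of a cell with a zone, and are orthogonal to the tight members of $A$. Then $\dim V\ge n-t>n/2$, and $V$ is supported on at most $2n$ coordinates. By the trace bound, any orthonormal basis of $V$ contains a vector $y$ along which $G_r$ has second derivative at most $16\cdot2^{r/2}$.

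Put $\Psi=9\cdot2^{r/2}E_r-G_r$. Combine (5) with Taylor's formula for $G_r$, and choose the sign of $y$ so that the linear term is nonnegative. For $0\le\tau\le\eta$ we obtain

$$\Psi(x+\tau y)-\Psi(x)\ge2^{r/2}\tau^2\Big(9-8-\tfrac{16}{6}K^{5/2}\eta\Big)\ge\tfrac12\,2^{r/2}\tau^2 .$$

Move by $\tau=\eta$, stopping earlier if a cut closes or a new member of $A$ becomes tight. By (F) we remain in $F(z)$. Closed cuts stay closed and tight members stay tight, so at most $2K$ steps stop early. As $\Psi$ is bounded above, the stage ends.

**The end of a stage.** Since $\Psi$ does not decrease, (4) shows that $G_r$ increases by at most $225\cdot2^{-r/2}$ over stage $r$. Using $G_r\le G_{r+1}$, at the end of this stage we have

$$G_r\le225\sum_{j\ge r}2^{-j/2}<770\cdot2^{-r/2}.$$

This bound also shows that every stage has $O(K^8)$ steps.

It follows that $M_r\le770$. Each tight member contributes $e^{780\cdot2^r}$ to the sum defining $M_r$, so $t\le Ke^{-10\cdot2^r}$. Every cut adjacent to a position of $S_r$ within its block lies inside a zone. Hence at most $2n\le4t$ positions of $S_r$ are unsettled. Settled positions stay settled, so after the last stage

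$$|U\cap S_r|\le 4Ke^{-10\cdot 2^r}\le K\,2^{-10\cdot2^r}\qquad(0\le r\le\rho). \tag{6}$$

**Halving $\Lambda$.** Put $S_{\rho+1}=\emptyset$. Since $\|z\|_2\le1$, an entry outside $S_{j+1}$ has square at most

$$\frac1{N_{j+1}+1}\le\frac{2^{2^{j+1}-1}}K .$$

Take any set of at most $N_r$ unsettled positions. By (6), at most $\sqrt{N_rK}\,2^{-5\cdot2^j}$ of them lie in $S_j\setminus S_{j+1}$. Their entries therefore have sum of squares at most

$$\frac12\sqrt{\frac{N_r}K}\sum_{j\ge0}2^{-3\cdot2^j}\le\frac12\cdot\sqrt2\,2^{-r}\cdot\frac17<\frac{2^{-r}}4 ,$$

where we used $2^r\ge2r$. Thus $\Lambda(z_U)\le1/2$, which proves (3).

**Running time.** For rational data, scale by a close rational upper bound on $\Lambda(z)$. Use a rational orthogonal basis of $V$, and full steps of Euclidean length between $\eta/2$ and $\eta$. The equations defining $V$ involve only zeros, ones and entries of the $a^l$, so the basis has polynomial bit size independently of $x$.

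The first cut to close along a line is found by examining the $O(K^2)$ orders that its coordinates take. Each step multiplies the common denominator of $x$ by an integer of polynomial size. Exponentials serve only to choose a basis vector and its sign. The trace bound and the constant $770$ have slack, so inverse-polynomial accuracy suffices for these choices. ∎

### Proof of Lemma 2

Write $\Phi=\Phi_w(k)$. By (2), $\|z\|_2\le\Phi$. We may assume $Z>0$.

**The bound on $Z$.** Fix $r$ and put $s=2^r$. Consider a block containing $n_B\ge1$ positions of $S_r$. Keep it whole if its length is at most $2sn_B$. Otherwise keep its first $sn_B$ positions and its last $sn_B$ positions as two separate intervals. The kept intervals cover $S_r$.

Let $J'\subseteq J$ be the set of cuts inside the kept intervals. Then $|J'|\le2sN_r\le8sk\,2^{-s}$. If $J'\neq\emptyset$, it follows that

$$\log(2k/|J'|)\ge\max\{1,\ s-2-\log s\}\ge s/4 ,$$

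because $s$ is a power of two. In all cases (2) gives $\|w^{J'}\|_{(s)}\le2\Phi$.

On the kept intervals, $z=w^{J'}+\bar z$, where $\bar z$ is the mean of $z$ on each interval. On a whole block $\bar z=0$. In any other kept interval, $S_r$ occupies at most a fraction $1/s$ of the positions. Hence $\|\bar z_{S_r}\|_2\le\|z\|_2/\sqrt s$, and $\|z_{S_r}\|_{(s)}\le2\Phi+\|z\|_2\le3\Phi$.

**The bound on $\Lambda(\tilde z)$.** Clipping preserves the order of absolute values, so we may use the same sets $S_r$. Suppose that $2^{r/2}\|\tilde z_{S_r}\|_2>Z$, and put $a=2^{r/2}\tilde z_{S_r}/\|\tilde z_{S_r}\|_2$. Then $\|a\|_2=2^{r/2}$, $\|a\|_\infty\le2^{r-\rho}\le1$, and $\langle a,z_{S_r}\rangle>Z$. This contradicts the definition of $Z$.

**The clipped part.** Now put $s=2^\rho$, and let $T$ be the set of clipped positions. From $\|\tilde z\|_2\le Z$ we get $|T|\le s^2$. If $s\le8$, then $\|z_T\|_1\le s\|z\|_2\le8Z$.

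If $s\ge16$, then $N_{\rho-1}\ge2^{s/2}\ge s^2$, so $T\subseteq S_{\rho-1}$. The bound on $\Lambda(\tilde z)$ gives $\sqrt{s/2}\,\sqrt{|T|}\,Z/s\le Z$, that is, $|T|\le2s$. Therefore

$$\|z_T\|_1=\|z_T\|_{(2s)}\le2\|z_{S_{\rho-1}}\|_{(s/2)}\le2Z .$$

In both cases $\|z-\tilde z\|_1\le\|z_T\|_1\le8Z$.

The last two parts remain valid with any upper bound in place of $Z$, so an algorithm may use a rational approximation. ∎

### Proof of Theorem 2

If $\varepsilon=0$, sort $p^1$. Otherwise let $y$ maximize $\min_l\langle p^l,y-x\rangle$ over $\Pi(w)$. The optimal value is nonnegative.

Suppose that $y$ has at least $k$ open cuts. By (F), there is a nonzero direction $u$, feasible with both signs, for which all the numbers $\langle p^l,u\rangle$ are equal. By optimality they are zero, so we may move along $u$ until another cut closes. We may thus assume that the set $J$ of open cuts has $|J|<k$. If $J=\emptyset$, then $y$ is a vertex and we are done.

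By the minimax theorem, there is a mixture $\bar p$ of the $p^l$ such that $y$ maximizes $\langle\bar p,\cdot\rangle$ on $\Pi(w)$. After relabelling, $y$ is in the relative interior of $F_J$, so this form is constant on $F_J$. Put $a^l=(p^l-\bar p)/\varepsilon\in[-1,1]^m$. For every vertex $v$ of $F_J$,

$$\langle p^l,v-x\rangle\ge\langle p^l,v-y\rangle=\varepsilon\langle a^l,v-y\rangle .$$

Let $z$, $Z$ and $\tilde z$ be as in Lemma 2. Apart from constant coordinates, $F_J$ is a translate of $F(z)$. Write the point corresponding to $y$ as a convex combination of blockwise permutations of $z$, using a Birkhoff decomposition. The same combination of permutations of $\tilde z$ is a point of $F(\tilde z)$, at $\ell_1$-distance at most $8Z$.

Round this point by Proposition 1, and apply the resulting permutation to $z$. The last replacement again costs at most $8Z$ in $\ell_1$. We obtain a vertex $v$ of $F_J$ with

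$$|\langle a^l,v-y\rangle|\le1576\,Z\le4728\,\Phi_w(k)\qquad\text{for all } l .$$

Every step takes polynomial time. The rational approximations change only the constant. ∎

### Proof of Corollary 2

For the first part, take an optimal $x$ in Lemma 1 and round it by Theorem 2. The resulting ranking has margin at least $\operatorname{gap}(\sigma)-C\varepsilon\Phi_w(k)$ over $\sigma$. If it does not dominate $\sigma$, then $\operatorname{gap}(\sigma)\le C\varepsilon\Phi_w(k)$, and we return the optimal mixture.

For the second part, regret is convex in the marginals, so its maximum over $\mathcal P$ is attained at some $p^l$. Put $b_l=\max_\pi\langle p^l,w_\pi\rangle$. Minimize $\max_l(b_l-\langle p^l,x\rangle)$ over $\Pi(w)$, and round the minimizer. ∎

### Proof of Lemma 3

For $i$ in the $b$-th block, put

$$p^l_i=\frac{q^l_i+3+7(g-b)}{7g}\in[0,1],$$

and take any distributions with these marginals. The imprecision is at most $6/(7g)$. The stated identity holds because $x-w_\sigma$ has zero sum on each block.

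Under every $p^l$, a label of an earlier block has a larger marginal than a label of a later block. Exchanging two adjacent labels that are out of block order therefore decreases none of the numbers $\langle p^l,w_\pi\rangle$. So if some ranking dominates $\sigma$, then one given by a vertex of $F_J$ does too. This proves maximality, and Lemma 1 gives the bound on $\Gamma_w(k)$. ∎

### Proof of Lemma 4

Write $\|\cdot\|=\|\cdot\|_{(s)}$. All vertices have norm $Z$, and their average is $0$.

Add positions to a set $S$ in order of decreasing $|z_j|$. Each addition increases $\|z_S\|$ by at most $Z/16$, so we can stop with

$$Z/16\le\|z_S\|\le Z/8 .$$

Let $x$ agree with $z$ on $S$. In each block, replace the remaining entries by their mean. Then $x\in F(z)$.

We claim that $\|x-z_S\|\le\|z_S\|$. On a block disjoint from $S$, the vector $x$ vanishes. Consider a block $B$ that meets $S$ and has $h\ge1$ other entries, with mean $\mu$. The choice of $S$ gives $|\mu|\le\min_{j\in B\cap S}|z_j|$. The zero sum gives $h|\mu|\le\|z_{B\cap S}\|_1$. Thus $|x-z_S|$ is weakly majorized by $|z_S|$ on each block, and hence overall. Norms invariant under permutations and sign changes respect weak majorization [20]. This proves the claim, and $\|x\|\le Z/4$ follows.

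Choose $a$, supported on $S$, that attains the maximum defining $\|z_S\|$. Then $\langle a,x\rangle=\|z_S\|$, while $\langle a,v\rangle\le\|v_S\|\le\|z_S\|$ for every vertex $v$. By averaging, some vertex $v_0$ has $\langle a,v_0\rangle\le0$. Put $y_t=v_0+t(x-v_0)$, and let $v$ be any vertex.

For $0\le t\le4/3$,

$$\|v-y_t\|\ge Z-|1-t|Z-tZ/4\ge tZ/4 .$$

For $t\ge4/3$,

$$\|v-y_t\|\ge\langle a,y_t-v\rangle\ge(t-1)\|z_S\|\ge tZ/64 .$$

For $t<0$ there is nothing to prove. ∎

### Proof of Lemma 5

Write $\|\cdot\|=\|\cdot\|_{(s)}$. Suppose first that no block contains more than half of the cuts of $J$. The blocks can then be divided into two groups, each containing at most three quarters of the cuts. This gives $w^J=w^{J_1}+w^{J_2}$, and one summand has at least half the norm.

Otherwise let $B$ be the block with more than half of the cuts, and let $L\ge5$ be its length. Let $B_1$ and $B_2$ be its first and last $\lceil2L/3\rceil$ positions. Denote their sets of inner cuts by $J_1,J_2$ and their mean weights by $\mu_1,\mu_2$. Let $J_0$ consist of the cuts of $J$ outside $B$. All three sets have size at most $\frac34|J|$.

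On $B_1\cap B_2$, the vector $w^{J_1}-w^{J_2}$ equals the constant $\mu_2-\mu_1$. Since $|B\setminus B_1|\le|B_1\cap B_2|$,

$$\|(\mu_2-\mu_1)\mathbb 1_{B\setminus B_1}\|\le\|w^{J_1}\|+\|w^{J_2}\| .$$

Hence $\|(w-\mu_1)_B\|\le2(\|w^{J_1}\|+\|w^{J_2}\|)$. Averaging does not increase the norm, so centring at the mean of $B$ costs at most a factor two. Therefore

$$\|w^J\|\le\|w^{J_0}\|+4\|w^{J_1}\|+4\|w^{J_2}\| ,$$

and one of the three sets is as required. ∎

### Proof of Theorem 1

The upper bound follows from the first part of Corollary 2. For the lower bound, put $\delta=\max_j(w_j-w_{j+1})$. If $\delta=0$ there is nothing to prove.

**Step 1: $\Gamma_w(k)\ge\delta/12$.** Take as the only non-singleton block three consecutive positions that contain a drop of size $\delta$. Up to order and an additive constant, their weights are $v_0=\varsigma\delta(1,0,-\beta)$, with $\varsigma=\pm1$ and $0\le\beta\le1$. On these three labels put

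$$q^1=\varsigma(0,1,0),\qquad q^2=\varsigma(0,-\beta,1),$$

with zeros elsewhere. Repeat these vectors if $k>2$.

A vertex $v$ with $\langle q^1,v-v_0\rangle>0$ gives the weight $\varsigma\delta$ to the second label. It then has $\langle q^2,v-v_0\rangle\le0$. On the other hand, the point $x=\varsigma\delta(-\beta,\frac12,\frac12)$ has $\langle q^l,x-v_0\rangle\ge\delta/2$ for $l=1,2$. Apply Lemma 3.

**Step 2: reduction to Lemma 4.** We use the following consequence of [18, Section 4].

> There are absolute constants $C_0\ge2$ and $c_0>0$ such that, whenever $N\ge C_0n$, some $a^1,\dots,a^N\in\{-1,1\}^n$ satisfy $\max_l|\langle a^l,y\rangle|\ge c_0\|y\|_{(\log(N/n))}$ for all $y\in\mathbb R^n$.

Equivalently, the convex hull of the $\pm a^l$ contains $c_0$ times the intersection of the cube with the Euclidean ball of radius $\sqrt{\log(N/n)}$. When $N\ge2^n$, one simply takes all sign vectors.

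Let $J$ attain $\Phi_w(k)$, and fix $s=\log(2k/|J|)$. A bounded number of applications of Lemma 5 gives a set $J'$ with $Z:=\|w^{J'}\|_{(s)}=\Omega(\Phi_w(k))$, and with either $|J'|<8$ or $|J'|\le|J|/(12C_0)$. Let $z$ be the restriction of $w^{J'}$ to its $n\le2|J'|$ positions in non-singleton blocks.

If $|J'|<8$, then $Z\le\|z\|_1\le98\,\delta$, and Step 1 suffices.

Suppose that $Z<16\|z\|_\infty$. Since $\|z\|_2\le Z$, fewer than $1024$ entries exceed $\|z\|_\infty/2$ in absolute value. Each block is monotone and has zero sum. Moving inward from an entry of largest absolute value, we therefore cover a difference of at least $\|z\|_\infty/2$ within $1024$ positions. Thus $\delta\ge\|z\|_\infty/2048=\Omega(Z)$, and Step 1 again suffices.

**Step 3: the credal set.** In the remaining case, take $v_0$ and $x$ from Lemma 4, and put $u=x-v_0$. For $N=\lfloor k/2\rfloor\ge k/3$ we have $N/n\ge2C_0k/|J|$. The quoted result therefore gives sign vectors for which

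$$\nu(y):=\max_l|\langle a^l,y\rangle|\ge c_0\|y\|_{(s)}\qquad\text{for all } y .$$

Put $\gamma=c_0Z/64$. Then

$$\nu(v-v_0-tu)\ge\gamma t \tag{7}$$

for all vertices $v$ and all real $t$. In particular, $\nu(u)\ge\gamma$.

Choose $\psi$ among the vectors $\pm a^l/\nu(u)$ so that $\langle\psi,u\rangle=1$. Define $2N\le k$ vectors by

$$q^{l,\pm}=\pm\big(a^l-\langle a^l,u\rangle\psi\big)+\gamma\psi .$$

Their entries lie in $[-3,3]$, and $\langle q^{l,\pm},x-v_0\rangle=\gamma$ for all of them.

For a vertex $v$, put $t=\langle\psi,v-v_0\rangle$. By (7),

$$\min_{l,\pm}\langle q^{l,\pm},v-v_0\rangle=\gamma t-\nu(v-v_0-tu)\le0 .$$

Extend the vectors by zeros, and repeat one if $k$ is odd. Lemma 3 gives $\Gamma_w(k)\ge\gamma/6=\Omega(\Phi_w(k))$. ∎

### Proof of Corollary 1

We estimate $\Phi_w(k)$. Put $n=|J|$ and $s=\log(2k/n)$. A vector with $n$ entries equal to $\pm1$ has norm $\sqrt{n\min\{n,s\}}$. Up to a constant factor, this expression increases with $n\le k$. Also, subtracting the block means gives at most twice the norm obtained by subtracting any other blockwise constants.

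**Rank loss.** The vector $w^J$ has at most $2n$ nonzero entries, each of size at most $n$. For $J=[n]$, a constant fraction of the first $n+1$ entries have size at least $n/4$. The largest order is reached at $n=\min\{k,m\}-1$.

**Top $d$.** Subtracting suitable blockwise constants leaves at most $\min\{n,d\}$ nonzero entries, all equal to $1$. This gives the upper bound. For the lower bound, take one block with $\min\{d,\lfloor k/2\rfloor\}$ ones and as many zeros.

The last two weight sequences are convex. Sliding the non-singleton blocks to the top can then only increase differences within blocks. With $n'=\min\{2n,m\}$, we obtain

$$\|w^J\|_{(s)}\le2\,\|(w_j-w_{n'})_{j\le n'}\|_{(s)} .$$

**DCG.** Here

$$w_j-w_{n'}=\frac{\log\big((1+n')/(1+j)\big)}{\log(1+j)\,\log(1+n')} .$$

Splitting the sum of squares at $j=\sqrt{n'}$ shows that the Euclidean norm is $O(\sqrt n/\log^2(1+n))$. Multiplying by $\sqrt s$ gives $O(\sqrt k/\log^2k)$ for every $n<k$. For the lower bound take $J=[k-1]$. Weights in the first and last thirds of its block differ by $\Omega(1/\log^2k)$.

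**Harmonic discount.** Use the $\ell_1$ bound in (2) for $j\le s$ and the Euclidean bound for $j>s$. The total is $O(\log(2s))=O(\log\log(4k))$. For $J=[n]$ with $n=\lceil\frac12\log k\rceil$, the norm is $\Omega(\|w^J\|_1)=\Omega(\log(2n))$. ∎

### Proof of Theorem 3

We use the following form of the hardness of set splitting, stated in [19] and based on [23]. There are constants $D$ and $\varphi>0$ for which the next problem is NP-hard. The input is a family $\mathcal Q$ of four-element subsets of $[n]$, with each element in at least one and at most $D$ sets. One must distinguish two cases:

- **Yes:** some subset of $[n]$ meets every $Q\in\mathcal Q$ in exactly two elements.
- **No:** every subset fails to do so for at least $\varphi|\mathcal Q|$ of the sets.

**Construction.** Use two blocks, of lengths $20n$ and $n$, and let $\sigma$ be the identity. For a ranking $\pi$ that preserves the blocks, let $d_i=\pi^{-1}(i)-i$, so that $w_\pi-w_\sigma=-d$. Let $u$ be the vector $d$ for the ranking that reverses only the second block. Thus $\|u\|_2^2=n(n^2-1)/3$. Put

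$$t(d)=\langle d,u\rangle/\|u\|_2^2 .$$

Define a linear map $R$ whose value at $d$ has the following $\Theta(n)$ entries:

- $d_i$, for $n<i\le19n$;
- $\sum_{i\in Q}d_i-38n\,t(d)$, for $Q\in\mathcal Q$;
- $d_i-t(d)u_i$, for $i>20n$.

The coefficients of $t$ are $O(n^{-2})$, so every column of $R$ has $\ell_1$-norm $O(1)$.

**Yes instances.** Exchange labels $i$ and $19n+i$ for each $i$ in the splitting subset, and reverse the second block. Then $R(d)=0$ and $t(d)=1$.

**No instances.** We show that, for a constant $c_1>0$ and every ranking that preserves the blocks,

$$\|R(d)\|_2\ge c_1n^{3/2}\,t(d). \tag{8}$$

Write $t=t(d)$, and let $d'$ be the part of $d$ on the second block. Permuting the centred positions of that block preserves their Euclidean norm, which gives $\|d'\|_2^2=\langle d',u\rangle$. Hence

$$\|d'-tu\|_2^2=t(1-t)\|u\|_2^2 .$$

So $0\le t\le1$, and (8) holds when $t\le3/4$.

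Suppose that $t>3/4$. Call a label $i\le n$ *central* if its position lies in $(2n,18n]$, and let $h$ be the number of central labels. Consider the 1-Lipschitz function $f(j)=\min\{|j-10n-\frac12|,\,9n\}$. Its sum over the positions of the labels in the first block does not depend on $\pi$.

The labels $i\le n$ and $19n<i\le20n$ start at the largest value of $f$, and each central label loses at least $n$. The labels $n<i\le19n$ must make up this loss. Therefore

$$\sum_{n<i\le19n}|d_i|\ge hn .$$

For a non-central $i\le n$, the number $d_i$ is within $2n$ of $19n$ if its position exceeds $10n$, and within $2n$ of $0$ otherwise. At least $\varphi|\mathcal Q|-Dh$ sets $Q$ contain no central label and do not have exactly two labels beyond position $10n$. Each of them satisfies

$$\Big|\sum_{i\in Q}d_i-38nt\Big|\ge19n-8n-\tfrac{38}4n\ge n .$$

Thus $\|R(d)\|_1\ge n\max\{h,\ \varphi|\mathcal Q|-Dh\}=\Omega(n^2)$, since $|\mathcal Q|\ge n/4$. The Cauchy–Schwarz inequality gives (8).

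**The credal set.** Pad $R$ with zeros to a length $N=\Theta(n)$ that is a power of two, and let $H$ be the Hadamard matrix of order $N$. Then $\|HR(d)\|_\infty\ge\|R(d)\|_2$. Choose a rational $\gamma$ with $\frac12c_1n^{3/2}\le\gamma\le c_1n^{3/2}$, and consider the $k=2N$ linear forms

$$d\longmapsto\pm(HR(d))_l+\gamma\,t(d)\qquad(l\in[N]).$$

Their coefficients are $O(1)$. In a Yes instance, one ranking gives all of them the value $\gamma$. In a No instance, (8) shows that their minimum is nonpositive for every ranking that preserves the blocks.

After scaling by a constant, write the forms as $\langle q^l,w_\pi-w_\sigma\rangle$ with $q^l\in[-3,3]^m$, and apply Lemma 3 with $g=2$. In a No instance, $\sigma$ is maximal. In a Yes instance, it is dominated with margin $\Omega(n^{3/2})=\Omega(k^{3/2})$. The construction takes polynomial time, and $m=21n=\Theta(k)$. ∎
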